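# Sharp dimension bounds for Lagrange multipliers with a general preference and a merely differentiable objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellaassali and Jourani obtained a multiplier rule for multiobjective programs with a regular preference and strictly differentiable data. We determine when the objective $f:X\to\mathbb R^n$ may instead be continuous near the solution and differentiable at it. For calm, strictly differentiable constraints with convex constraint sets, the rule holds for every regular preference if and only if $n\le 3$. It holds for every semialgebraic regular preference if and only if $n\le 4$. The counterexamples are unconstrained, and their objectives are locally Lipschitz and differentiable everywhere. Their preferences come from utilities that have no critical points near the optimum and are Hölder with any prescribed exponent below one. For a Lipschitz utility that is not critical at the optimum, the rule holds for all $n$. We also show that five is the least dimension in which Bressan's counterexample on Clarke and Boltyanskii cones has a semialgebraic version.

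**Key words.** Lagrange multipliers, preference, multiobjective optimization, strict differentiability, calmness, semialgebraic sets.

## 1 Introduction

This paper concerns the multiplier rule for the program

$$(P)\qquad \min f(x)\quad\text{subject to}\quad x\in C,\ \ g(x)\in D.$$

Here $X$ and $Y$ are Banach spaces, $f:X\to\mathbb R^n$ and $g:X\to Y$ are mappings, and $C\subset X$ and $D\subset Y$ are closed convex sets. The minimum refers to a preference $\prec$ on $\mathbb R^n$. At a solution $\bar x$, with $\bar z=f(\bar x)$, we look for $z^*\in\tilde N(\bar z)$, $z^*\ne0$, and $y^*\in N(D,g(\bar x))$ such that

$$0\in z^*\circ Df(\bar x)+y^*\circ Dg(\bar x)+N(C,\bar x).\tag{1}$$

The cone $\tilde N(\bar z)$ consists of the limits of normals to the level sets of the preference.

Optimality conditions for general preferences were developed in [17], [10] and [2]. Bellaassali and Jourani [2, Corollaries 6.1 and 6.2] obtain (1), with $C=X$, for regular preferences and calm constraints when $f$ and $g$ are *strictly* differentiable. They allow nonconvex $D$ and infinite dimensional objectives.

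For scalar programs with finitely many constraints, strictness is superfluous. Halkin [6] showed that continuity near $\bar x$ and differentiability at $\bar x$ suffice for the Fritz-John rule. Ioffe [7] and Ye [16] obtained related rules for Lipschitz and mixed data.

Such results do not always combine with nonconvex sets. Bressan [4] found two closed sets in $\mathbb R^4$ that meet only at the origin, although a Boltyanskii cone of one is strongly transversal to the Clarke cone of the other. Sussmann [14] turned this into a counterexample for the maximum principle. Motta, Palladino and Rampazzo [11] recently reconciled the Clarke cone with topological approximating cones for quasi prox-regular sets.

We determine how far strictness can be removed from the objective in [2]. Suppose that $f$ is continuous near $\bar x$ and differentiable at $\bar x$, that $g$ is strictly differentiable at $\bar x$, and that the constraints are calm. Let $m$ be the dimension of the image of the linearized feasible cone under $Df(\bar x)$. Without constraints, $m$ is the rank of $Df(\bar x)$. Theorems 3.1 and 5.1 give the following classification.

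| Class of preferences | The rule holds for all programs with given $(m,n)$ iff | It holds for all $m$ iff |
|---|---|---|
| regular | $m\le1$ or $m\ge n-1$ | $n\le3$ |
| regular and semialgebraic | $m\le2$ or $m\ge n-1$ | $n\le4$ |
| Lipschitz utility $u$ with $0\notin\partial u(\bar z)$ | no restriction | no restriction |

The four dimensional counterexample follows the general idea of [4]: a surface escapes a transversal set by oscillating about its tangent plane. Here the surface is Lipschitz, and transversality holds for all nearby sublevel sets of a utility that satisfies the hypotheses of [2]. The second row shows that no semialgebraic preference on $\mathbb R^4$ can be escaped in this way, however much $f$ oscillates. In $\mathbb R^5$ there is a different obstruction, with all data semialgebraic.

Section 2 collects definitions and known results. Sections 3 and 4 establish Karush-Kuhn-Tucker and Fritz-John multipliers. Section 5 contains the counterexamples. Section 6 treats the semialgebraic form of Bressan's problem.

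## 2 Regular preferences and preliminaries

We write $B_E$ for the closed unit ball of $E$, $d(\cdot,S)$ for the distance to $S$, and $|\cdot|$ for the Euclidean norm. Differentiability is meant in the Fréchet sense. In $\mathbb R^n$, the symbols $N(S,z)$, $\partial u(z)$ and $\partial^\infty u(z)$ denote the limiting normal cone, subdifferential and singular subdifferential [13]. They coincide with the approximate constructions used in [2]. For a convex set $S$, the cones $T(S,x)$ and $N(S,x)$ are those of convex analysis.

A preference is an irreflexive relation $\prec$ on $\mathbb R^n$. Put

$$\mathcal L(z)=\{z':z'\prec z\},\qquad A_z=\operatorname{cl}\mathcal L(z),\qquad \Gamma=C\cap g^{-1}(D).$$

A point $\bar x\in\Gamma$ solves $(P)$ if $f(\Gamma)\cap\mathcal L(f(\bar x))=\emptyset$.

**Definition 2.1** [2]. The preference is *regular at* $\bar z$ if, for some neighborhood $U$ of $\bar z$,

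$(D_1)$ $z\in A_z$ for all $z\in U$;

$(D_2)$ $A_z\cap U\subset\mathcal L(\bar z)$ for all $z\in U\cap\mathcal L(\bar z)$.

The third condition in [2] is automatic in finite dimensions. The multiplier cone is the closed cone

$$\tilde N(\bar z)=\limsup_{z,z'\to\bar z}N(A_z,z').$$

A utility $u$ *determines* the preference if $z'\prec z$ is equivalent to $u(z')<u(z)$.

**Proposition 2.1** [2, Proposition 3.2]. *Let $u:\mathbb R^n\to\mathbb R$ be continuous, with $d(0,\partial u(z))$ bounded away from zero on a neighborhood of $\bar z$. Then the preference determined by $u$ is regular at $\bar z$, and*

$$\tilde N(\bar z)=\partial^\infty u(\bar z)\cup\bigcup_{\lambda>0}\lambda\,\partial u(\bar z).$$

Let $g$ be strictly differentiable at $\bar x\in\Gamma$. We call the constraints *calm* if, for some $a>0$,

$$d(x,\Gamma)\le a\,[\,d(g(x),D)+d(x,C)\,]\quad\text{for all $x$ near $\bar x$}.\tag{2}$$

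This is equivalent to the calmness assumption of [2].

**Proposition 2.2** [2, Proposition 3.1]. *Under (2), the approximate subdifferential of $d(\cdot,\Gamma)$ at $\bar x$ is contained in*

$$\Lambda=\{y^*\circ Dg(\bar x):y^*\in N(D,g(\bar x))\}+N(C,\bar x).$$

Recall that this subdifferential is a weak\* compact subset of $B_{X^*}$ containing all Fréchet subgradients.

A preference is *semialgebraic* if its graph is. We use curve selection, semialgebraic choice with parameters, and the following facts from [5] and [3].

**(S1)** If $E\subset\mathbb R\times\mathbb R^n$ is semialgebraic, then $(\operatorname{cl}E)_t=\operatorname{cl}(E_t)$ for all but finitely many $t$ [5, Chapter 4].

**(S2)** Let $A$ be closed and semialgebraic, and let $c:I\to A$ be semialgebraic, with $I\subset\mathbb R$. Then, for all but finitely many $s\in I$, the derivative $c'(s)$ exists and is orthogonal to $N(A,c(s))$.

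Indeed, outside a finite set, $c$ is locally a smooth curve in one stratum of a Whitney stratification of $A$. Limiting normals are orthogonal to that stratum by Whitney's condition (a); see [3].

**(S3)** For a semialgebraic family of maps $w:I\to\mathbb R^l$, with $I\subset\mathbb R$, there is a constant $\kappa$ such that $\int_I|w'|\le\kappa\sup_I|w|$ for every member.

Indeed, up to finitely many points, $I$ splits into a uniformly bounded number of intervals on which every coordinate is smooth and monotone.

## 3 Karush-Kuhn-Tucker Lagrange multipliers

In the proofs we translate so that $\bar z=0$. Throughout this section the preference is regular at this point. Let $Q\subset\mathbb R^n$ be a convex cone containing $0$, and put

$$V=\operatorname{span}Q,\qquad W=V^\perp,\qquad m=\dim V.$$

We write points of $\mathbb R^n$ as $(v,w)\in V\times W$.

**Definition 3.1.** The cone $Q$ is *admissible* for $\prec$ if one of the following holds:

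- (a) $m\ge n-1$;
- (b) $m\le1$;
- (c) $m=2$ and $\prec$ is semialgebraic;
- (d) $\prec$ is determined by a continuous utility $u$ that is Lipschitz near $\bar z$, with $0\notin\partial u(\bar z)$.

We first study the consequences of the absence of a multiplier:

$$\text{no nonzero element of $\tilde N(0)$ is nonnegative on $Q$.}\tag{3}$$

**Lemma 3.1.** *Assume (3). There are a closed convex cone $K$ with $K\setminus\{0\}\subset\operatorname{ri}Q$, and numbers $k\ge1$ and $r>0$, such that the following hold whenever $|z|,|p|\le r$.*

*(i) For every nonzero $\nu=(v^*,w^*)$ in $\tilde N(0)$ or in $N(A_z,p)$, there is a unit vector $q\in K$ with $\langle\nu,q\rangle\le-|\nu|/k$. In particular $|w^*|\le k|v^*|$.*

*(ii) There is $q\in K$ with $p+q\in A_z$ and $|q|\le k\,d(p,A_z)$.*

**Proof.** By (3) and compactness, there are finitely many unit vectors $q_i\in\operatorname{ri}Q$ and $k\ge1$ such that every unit $\nu\in\tilde N(0)$ satisfies $\langle\nu,q_i\rangle<-2/k$ for some $i$. The family may be empty if $\tilde N(0)=\{0\}$. By the definition of $\tilde N(0)$, there is $r_0>0$ such that the same holds for every unit $\nu\in N(A_z,z')$ with $|z|,|z'|\le r_0$. Let $K$ be the convex cone generated by the $q_i$. Choose $r$ with $(3+2k)r\le r_0$ and $rB_{\mathbb R^n}\subset U$. This gives (i).

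For (ii), let $q$ minimize $d(p+q,A_z)+|q|/k$ over $K$. By $(D_1)$,

$$d(p+q,A_z)+|q|/k\le d(p,A_z)\le2r.$$

Suppose that $p+q\notin A_z$, and let $z'$ be a point of $A_z$ nearest to $p+q$. Then $|z'|\le r_0$ and $p+q-z'\in N(A_z,z')$. For a suitable $i$, moving $q$ in the direction $q_i$ decreases $|p+q-z'|$ at a rate above $2/k$. It increases $|q|/k$ at a rate at most $1/k$. This contradicts minimality. ◇

We record two consequences of (ii). Taking $p=(v,w')$, we find that near the origin

$$(v,w)\in A_z\ \Longrightarrow\ (v',w')\in A_z\ \text{ for some $v'$ with }|v'-v|\le k|w'-w|.\tag{4}$$

Next, $(D_1)$ provides points $z_j\to0$ with $z_j\prec0$. Let $v_j$ be a point of least norm in $K\cap A_{z_j}$. Taking $p=0$ shows that $v_j$ exists and $|v_j|\le k|z_j|$. By $(D_2)$ we have $v_j\prec0$ for large $j$, so $v_j\ne0$. Thus

$$v_j\in K\cap\mathcal L(0),\qquad 0<\rho_j:=|v_j|\to0.\tag{5}$$

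In particular, (3) forces $m\ge1$.

The main step is to find, inside $\mathcal L(0)$, discs that cross $V$ and whose size is comparable to their distance from the origin.

**Proposition 3.1.** *Assume (3), and let $Q$ be admissible. There is a unit vector $\bar v\in\operatorname{ri}Q$ with the following property. For each $\delta\in(0,1/4)$ there is $\varepsilon>0$ such that, for arbitrarily small $\rho>0$, there is a continuous map*

$$\sigma:\varepsilon\rho B_W\to\rho(\bar v+\delta B_V)\quad\text{with}\quad(\sigma(w),w)\in\mathcal L(0)\ \text{ for all }w.$$

**Proof.** In cases (a) and (b), pass to a subsequence in (5) with $v_j/\rho_j\to\bar v\in K$. For large $j$ we construct $\sigma$ with $\rho=\rho_j$ and with graph in $A=A_{z_j}$. Condition $(D_2)$ then places the graph in $\mathcal L(0)$.

*Case (a).* If $W=\{0\}$, take $\sigma(0)=v_j$. Otherwise $W=\mathbb R$, and we put $\varepsilon=\delta/(2k)$. Subdivide $[-\varepsilon\rho,\varepsilon\rho]$ and apply (4) successively in both directions, starting from $(v_j,0)$. This gives a piecewise affine $k$-Lipschitz map whose vertices lie in $A$. Let the mesh tend to zero. The Arzelà-Ascoli theorem yields a $k$-Lipschitz map $\sigma$ with $\sigma(0)=v_j$ and graph in the closed set $A$. Its range is as required for large $j$.

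*Case (b).* Here $m=1$, and $v_j=\rho\bar v$ for large $j$. Identify $V$ with $\mathbb R$ so that $\bar v=1$. By the choice of $v_j$, the segment $[0,\rho)\times\{0\}$ misses $A$.

Put $\varepsilon=\delta/k$ and let $|w|\le\varepsilon\rho$. By (4), $A$ contains a point $(v,w)$ with $|v-\rho|\le\delta\rho$. It contains none with $\delta\rho\le v<(1-\delta)\rho$, since (4) with $w'=0$ would then give a point of $A$ on the segment. Hence

$$\sigma(w)=\min\{v\ge\rho/2:(v,w)\in A\}\in[(1-\delta)\rho,(1+\delta)\rho].$$

If $k|w-w'|\le\rho/4$, then (4) gives $\sigma(w')\le\sigma(w)+k|w-w'|$. By symmetry, $\sigma$ is continuous.

*Case (c), Step 1: a family of closed sets.* By (5) and curve selection, $K\cap\mathcal L(0)$ contains a semialgebraic arc tending to $0$. Let $\bar v\in K$ be its unit half-tangent. Choose orthonormal coordinates $(t,\xi)$ in $V$ with $\bar v=(1,0)$. The arc has the form

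$$\gamma(t)=(t,\xi_0(t)),\qquad 0<t\le t_0,\qquad \xi_0(t)=o(t).$$

By (S1), after decreasing $t_0$, the set $\{(t,p):p\in A_{\gamma(t)}\}$ is closed in $(0,t_0]\times\mathbb R^n$. Therefore the sets

$$A^\rho=\rho^{-1}\bigcup_{\rho\le t\le2\rho}A_{\gamma(t)}$$

form a semialgebraic family of closed sets. Fix $\delta$ and put

$$R=[1,1+\delta/2]\times[-\delta/2,\delta/2]\subset\bar v+\delta B_V.$$

For all small $\rho$ we have three properties.

1. If $p\in A^\rho\cap(R\times B_W)$, then $\rho p\in\mathcal L(0)$. This follows from $(D_2)$.
2. For each $t\in[1,2]$, the set $A^\rho$ contains a point $(t,\xi,0)$ with $|\xi|<\delta/4$. This follows from $(D_1)$.
3. Every normal $(v^*,w^*)$ to $A^\rho$ at a point of $R\times B_W$ satisfies $|w^*|\le k|v^*|$. Indeed, a Fréchet normal to a union is a Fréchet normal to each member containing the point. Apply Lemma 3.1(i) and pass to limits.

It suffices to find $\varepsilon\in(0,1]$, independent of $\rho$, and a continuous map $\varepsilon B_W\to R$ with graph in $A^\rho$. Multiplying by $\rho$ then gives $\sigma$.

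*Step 2: two small exceptional sets.* Let $P$ be the set of $v\in R$ for which $\{v\}\times\varepsilon B_W$ meets the boundary of $A^\rho$. Choose such a boundary point $(v,w(v))$, semialgebraically in $(\rho,\varepsilon,v)$. At this point $A^\rho$ has a nonzero normal $(t^*,\xi^*,w^*)$. Apply (S2) on lines parallel to the axes. For almost every $v\in P$,

$$t^*=-\langle w^*,\partial_tw\rangle,\qquad \xi^*=-\langle w^*,\partial_\xi w\rangle.$$

Property 3 now gives $|\partial_tw|+|\partial_\xi w|\ge1/k$. By (S3) and Fubini's theorem, the area of $P$ is $O(\varepsilon)$, uniformly in $\rho$.

Let $J$ be the set of $t$ for which $A^\rho$ has a nonzero normal of the form $(t^*,0,w^*)$ at some point $(t,\xi,w)\in R\times\varepsilon B_W$. Choose such a point $(t,\xi(t),w(t))$, again semialgebraically in all parameters. By (S2), $t^*+\langle w^*,w'(t)\rangle=0$ for all but finitely many $t\in J$. Property 3 gives $|w'(t)|\ge1/k$. By (S3), the length of $J$ is $O(\varepsilon)$, uniformly in $\rho$.

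Fix $\varepsilon$ so that $P$ has area less than $\delta^2/16$ and $J$ has length less than $\delta/4$. Then there is $t\in[1,1+\delta/2]\setminus J$ whose section $P_t$ has length less than $\delta/4$. Choose

$$\xi_-\in[-\delta/2,-\delta/4]\setminus P_t,\qquad \xi_+\in[\delta/4,\delta/2]\setminus P_t.$$

*Step 3: the selection.* Each disc $\{(t,\xi_\pm)\}\times\varepsilon B_W$ is connected and misses the boundary of $A^\rho$. If one of them lies in $A^\rho$, a constant map works. Otherwise both miss $A^\rho$, and we set

$$F(w)=\{\xi\in[\xi_-,\xi_+]:(t,\xi,w)\in A^\rho\},\qquad |w|\le\varepsilon.$$

The graph of $F$ is compact, its values avoid $\xi_\pm$, and $F(0)\ne\emptyset$ by property 2.

Since $t\notin J$, no nonzero normal to $A^\rho$ at a point of this graph has $\xi^*=0$. By the Mordukhovich criterion [13, Theorem 9.40], the mapping $(t',w)\mapsto\{\xi:(t',\xi,w)\in A^\rho\}$ has the Aubin property at each such point. Hence $F$ is lower semicontinuous, and its domain is both open and closed in $\varepsilon B_W$. So the domain is the whole ball and $\max F$ is continuous. The map $w\mapsto(t,\max F(w))$ works.

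*Case (d).* Put $c=d(0,\partial u(0))/(2k)>0$. If $0$ minimized $u+c|\cdot|$ locally on $K$, some $\nu\in\partial u(0)$ would satisfy $\langle\nu,q\rangle\ge-c|q|$ on $K$. This contradicts Proposition 2.1 and Lemma 3.1(i). So there are $v'_j\to0$ in $K$ with $u(v'_j)<u(0)-c|v'_j|$. Assume that $v'_j/|v'_j|\to\bar v$. Take $\rho=|v'_j|$, $\sigma\equiv v'_j$ and $\varepsilon=c/\ell$, where $\ell$ is a local Lipschitz constant of $u$. ◇

We say that a convex cone $\hat Q$ in a finite dimensional space *approximates* a set $\Omega$ if the following holds. For any $e_1,\dots,e_l\in\hat Q$ there are continuous maps $\Phi_\rho:[0,1]^l\to\Omega$, defined for small $\rho>0$, such that

$$\rho^{-1}\Phi_\rho(\lambda)\to\textstyle\sum_i\lambda_ie_i\quad\text{uniformly as }\rho\downarrow0.$$

**Proposition 3.2.** *Let $E$ be a finite dimensional space, possibly $\{0\}$. Let the convex cone $\hat Q\subset\mathbb R^n\times E$, with $0\in\hat Q$, approximate a set $\Omega$ disjoint from $\mathcal L(0)\times\{0\}$. Suppose that $\hat Q$ projects onto $E$ and that $Q=\{z:(z,0)\in\hat Q\}$ is admissible. Then some nonzero $z^*\in\tilde N(0)$ is nonnegative on $Q$.*

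**Proof.** Suppose that (3) holds, and take $\bar v$ from Proposition 3.1. Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$ and put $\hat V=\operatorname{span}\hat Q$. Since $\hat Q$ projects onto $E$, its relative interior meets $\mathbb R^n$. Consequently

$$\operatorname{ri}Q\subset\operatorname{ri}\hat Q,\qquad \hat V\cap\mathbb R^n=V,\qquad \mathbb R^n\times E=\hat V\oplus W.$$

Choose a basis $e_1,\dots,e_l\in\hat Q$ of $\hat V$, and $\delta\in(0,1/4)$, such that the parallelotope spanned by the basis contains $\bar v+2\delta B_{\hat V}$.

Use $v=\rho\sum\lambda_ie_i$ as the variable of $\Phi_\rho$. On the ball $\rho(\bar v+2\delta B_{\hat V})$ write

$$\Phi_\rho(v)=v+\alpha(v)+\beta(v),\qquad \alpha(v)\in\hat V,\quad\beta(v)\in W.$$

For small $\rho$ we have $|\alpha|\le\delta\rho$ and $|\beta|\le\varepsilon\rho$. Take such a $\rho$ for which $\sigma$ exists. The continuous map $v\mapsto\sigma(\beta(v))-\alpha(v)$ sends the ball into itself, so it has a fixed point by Brouwer's theorem. At that point

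$$\Phi_\rho(v)=\sigma(\beta(v))+\beta(v)\in\mathcal L(0)\times\{0\},$$

a contradiction. ◇

The next lemma deals with the constraints. Its iteration is the one used by Michael [8] for paraconvex sets. Put

$$T=\{h\in T(C,\bar x):Dg(\bar x)h\in T(D,g(\bar x))\}.$$

**Lemma 3.2.** *Let $g$ be strictly differentiable at $\bar x$, and assume (2).*

*(i) The negative polar cone of $T$ is $\Lambda$.*

*(ii) For $h_1,\dots,h_l\in T$ there are continuous maps $x_\rho:[0,1]^l\to\Gamma$ such that $\rho^{-1}(x_\rho(\lambda)-\bar x)\to\sum\lambda_ih_i$ uniformly as $\rho\downarrow0$.*

**Proof.** (i) By convexity of $C$ and $D$, every element of $\Lambda$ is a Fréchet normal to $\Gamma$ at $\bar x$. If its norm is at most one, it is a Fréchet subgradient of $d(\cdot,\Gamma)$. By Proposition 2.2, $\Lambda\cap B_{X^*}$ therefore equals the approximate subdifferential of $d(\cdot,\Gamma)$ at $\bar x$, which is weak\* compact. The Krein-Šmulian theorem shows that the convex cone $\Lambda$ is weak\* closed. Its polar in $X$ is $T$, so (i) follows from the bipolar theorem.

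(ii) Choose a ball about $\bar x$ on which (2) holds and $g-Dg(\bar x)$ is $1/(8a)$-Lipschitz. Inside this ball, let $x'=\sum\mu_ix_i$ be a convex combination of points $x_i\in\Gamma\cap(x+sB_X)$. Then $x'\in C$ and $\sum\mu_ig(x_i)\in D$, so

$$d(x',\Gamma)\le a\,\Big\|g(x')-\sum\mu_ig(x_i)\Big\|\le s/4.$$

Now let $x^0:[0,1]^l\to X$ be continuous, with values near $\bar x$ and $d(x^0(\lambda),\Gamma)<s$ for a small $s$. A partition of unity gives a continuous $x^1$ with

$$x^1(\lambda)\in\operatorname{co}\big(\Gamma\cap(x^0(\lambda)+sB_X)\big).$$

Thus $\|x^1-x^0\|\le s$ and $d(x^1(\lambda),\Gamma)<s/2$. Iterating, we obtain a uniform limit with values in $\Gamma$, within $2s$ of $x^0$.

Apply this to $x^0(\lambda)=\bar x+\rho\sum\lambda_ih_i$. By (2) and compactness of the cube, we may take $s=o(\rho)$. ◇

We can now state the main result of this section.

**Theorem 3.1.** *Let $\bar x$ solve $(P)$, with $C$ and $D$ closed and convex, and let $\prec$ be regular at $\bar z=f(\bar x)$. Suppose that*

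1. *$f$ is continuous near $\bar x$ and differentiable at $\bar x$;*
2. *$g$ is strictly differentiable at $\bar x$ and the constraints are calm;*
3. *the cone $Q=Df(\bar x)T$ is admissible.*

*Then (1) holds for some $z^*\in\tilde N(\bar z)$, $z^*\neq0$, and some $y^*\in N(D,g(\bar x))$. Assumption 3 is automatic if $n\le3$, or if $n\le4$ and $\prec$ is semialgebraic.*

**Proof.** By Lemma 3.2(ii), the maps $f\circ x_\rho-\bar z$ show that $Q$ approximates $f(\Gamma)-\bar z$. Proposition 3.2, with $E=\{0\}$, gives a nonzero $z^*\in\tilde N(\bar z)$ such that $z^*\circ Df(\bar x)\ge0$ on $T$. By Lemma 3.2(i), $-z^*\circ Df(\bar x)\in\Lambda$, which is (1). The last assertion follows from Definition 3.1. ◇

## 4 Fritz-John Lagrange multipliers

When $Y$ is finite dimensional, a Fritz-John rule needs neither calmness nor strict differentiability of $g$. The following result extends Halkin's theorem to general preferences.

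**Theorem 4.1.** *Let $\bar x$ solve $(P)$, with $C$ and $D$ closed and convex and $\dim Y<\infty$. Let $f$ and $g$ be continuous near $\bar x$ and differentiable at $\bar x$, and let $\prec$ be regular at $\bar z$. Assume one of the following:*

- *$n\le3$;*
- *$n\le4$ and $\prec$ is semialgebraic;*
- *condition (d) of Definition 3.1 holds.*

*Then (1) holds for some $z^*\in\tilde N(\bar z)$ and $y^*\in N(D,g(\bar x))$ with $(z^*,y^*)\ne0$.*

**Proof.** Put

$$\Omega=\{(f(x)-\bar z,\ g(x)-y):x\in C,\ y\in D\},$$

$$\hat Q=\{(Df(\bar x)h,\ Dg(\bar x)h-y):h\in\mathbb R_+(C-\bar x),\ y\in\mathbb R_+(D-g(\bar x))\}.$$

Convexity and differentiability show that $\hat Q$ approximates $\Omega$. Optimality shows that $\Omega$ misses $(\mathcal L(\bar z)-\bar z)\times\{0\}$. It suffices to find a nonzero pair $(z^*,y^*)$ that is nonnegative on $\hat Q$, with $z^*\in\tilde N(\bar z)$.

If the projection of $\hat Q$ is not all of $Y$, some $y^*\ne0$ is nonnegative on it, and we take $z^*=0$.

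Otherwise Proposition 3.2 gives $z^*\ne0$. The function

$$y\mapsto\inf\{\langle z^*,z\rangle:(z,y)\in\hat Q\}$$

is convex, positively homogeneous, nowhere $+\infty$, and zero at the origin. It is therefore finite and has a linear minorant $-y^*$. The pair $(z^*,y^*)$ is as required. ◇

## 5 Programs without Lagrange multipliers

We now show that the dimension restrictions in Definition 3.1 cannot be relaxed, and that Lipschitz continuity in (d) cannot be replaced by Hölder continuity.

**Theorem 5.1.** *Let $2\le m\le n-2$ and $0<\alpha<1$. There exist $f:\mathbb R^m\to\mathbb R^n$ and $u:\mathbb R^n\to\mathbb R$ with the following properties.*

1. *The mapping $f$ is locally Lipschitz and differentiable everywhere, $f(0)=0$, and $Df(0)$ has rank $m$.*
2. *The utility $u$ is locally $\alpha$-Hölder, and $d(0,\partial u(z))$ is bounded away from zero near $0$. Its preference is thus regular at every point near $0$.*
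3. *The origin is a global minimizer of $u\circ f$.*
4. *$z^*\circ Df(0)\ne0$ for every nonzero $z^*\in\tilde N(0)=\partial^\infty u(0)\cup\bigcup_{\lambda>0}\lambda\partial u(0)$.*

*If $m\ge3$, both $f$ and $u$ can be taken semialgebraic.*

The following lemma reduces the verification to two elementary properties of the utility.

**Lemma 5.1.** *Let $u$ be continuous on $V\times W=\mathbb R^n$. Suppose there are $c,k>0$ such that every $z=(v,w)$ near $0$ satisfies:*

*$(U_1)$ there are points $z'\ne z$, arbitrarily close to $z$, with $u(z')\le u(z)-c|z'-z|$;*

*$(U_2)$ for every $w'$ sufficiently close to $w$, there is $v'$ with $|v'-v|\le k|w'-w|$ and $u(v',w')\le u(v,w)$.*

*Then $d(0,\partial u(z))\ge c$ near $0$, and every $(v^*,w^*)\in\tilde N(0)$ satisfies $|w^*|\le k|v^*|$.*

**Proof.** Let $(v^*,w^*)$ be a Fréchet subgradient of $u$ at a point near $0$. By $(U_1)$, its norm is at least $c$. Apply $(U_2)$ with $w'=w+sw^*$ and let $s\downarrow0$. This gives $|w^*|^2\le k|v^*||w^*|$. The first estimate passes to limiting subgradients. The second passes to both limiting and singular subgradients. Proposition 2.1 completes the proof. ◇

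Fix a rational $p\in(1,1/\alpha)$. In both examples below, $f(v)=(v,\phi(v))$ with $\phi(v)=o(|v|)$. Hence $z^*\circ Df(0)=v^*$, and Lemma 5.1 gives property 4. The utility has the form

$$u=\omega\circ\psi,\qquad \omega(x)=\operatorname{sign}(x)\,|x/\eta|^{1/p},$$

with $\eta>0$ and $\psi$ locally Lipschitz. It is therefore locally $\alpha$-Hölder. The letter $\kappa$ denotes positive constants.

**Example 5.1 (four objectives).** Let $V=\mathbb R^2$, with coordinates $(t,\xi)$, and $W=\mathbb C$.

*The objective.* We need plane curves that shrink to a point while their speed stays bounded above and below. We use Whitney's device [15] of subtracting its mean from a unit vector field.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. For $a=2^{-j-s}$, with $j\in\mathbb Z$ and $0\le s<1$, put

$$\theta_a(\xi)=(1-\chi(s))\sin(2^j\xi)+\chi(s)\sin(2^{j+1}\xi).$$

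Let $\mu_a$ be the mean of $e^{i\theta_a}$ over a period, and set

$$\tau_a=e^{i\theta_a}-\mu_a,\qquad \beta_a(\xi)=\int_0^\xi\tau_a.$$

These functions are smooth in $(a,\xi)\in(0,\infty)\times\mathbb R$ and periodic in $\xi$. They satisfy $\beta_{a/2}(\xi)=\frac12\beta_a(2\xi)$. Since $\theta_a$ is continuous and nonconstant, $|\mu_a|<1$. Compactness for $a\in[1/2,1]$ and scaling give $c_0>0$ such that

$$c_0\le|\tau_a|\le2,\quad |\beta_a|\le\kappa a,\quad |\partial_a\beta_a|\le\kappa,\quad |\partial_\xi\tau_a|+|\partial_a\tau_a|\le\kappa/a.\tag{6}$$

Define $\phi(t,\xi)=\beta_{t^p}(\xi)$ for $t>0$, and $\phi=0$ for $t\le0$. For $t>0$,

$$|\phi|\le\kappa t^p,\qquad |\partial_t\phi|\le\kappa t^{p-1},\qquad |\partial_\xi\phi|\le\kappa.\tag{7}$$

Thus $\phi$ is locally Lipschitz and differentiable everywhere, with derivative zero on $\{t=0\}$.

*The utility.* For $t>0$ put

$$\zeta=\frac{w-\phi(t,\xi)}{\tau_{t^p}(\xi)},\qquad H=|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|.$$

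We have $\partial_\xi\zeta=-1-\zeta\,\partial_\xi\tau_{t^p}/\tau_{t^p}$. By (6) and (7), we can fix $\eta>0$ so that

$$|\partial_\xi\zeta+1|\le\tfrac1{10},\qquad |\partial_t\zeta|\le\kappa t^{p-1}\qquad\text{whenever }H\le3\eta t^p.\tag{8}$$

Also, $H$ is $(2/c_0)$-Lipschitz in $w$. Set

$$\psi=\max\{-\eta t^p,\ \eta t^p-H\}\quad(t>0),\qquad \psi=\eta|t|^p\quad(t\le0).$$

The preceding bounds and $|\psi|\le\eta|t|^p$ show that $\psi$ is locally Lipschitz. We have $u=-t$ outside the tube

$$\Theta=\{t>0,\ H\le2\eta t^p\}.$$

On the graph of $\phi$ we have $u=|t|$, which proves property 3.

At a point of $\Theta$, choose $e\in\{-1,1\}$ with $e\operatorname{Re}\zeta\le0$. By (8), moving $\xi$ in the direction $e$ increases $|\operatorname{Re}\zeta|$ at a rate at least $9/10$. It decreases $|\operatorname{Im}\zeta|$ at a rate at most $1/10$. Hence

$$H(t,\xi+es,w)\ge H(t,\xi,w)+s/2\quad\text{for small }s>0.\tag{9}$$

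*Verification of $(U_2)$.* Outside $\Theta$, take $v'=v$. In $\Theta$, use (9) with $s=4|w'-w|/c_0$. The combined change in $\xi$ and $w$ does not decrease $H$, so it does not increase $u$.

*Verification of $(U_1)$.* At a point outside $\Theta$ with $t\ne0$, simply increase $t$.

Consider a point $(0,\xi,w)$. The section of $\Theta$ over $(s,\xi)$ lies in a disc of radius $4\eta s^p$. So, for small $s>0$, there is $w'$ with $|w'-w|\le s$ and $u(s,\xi,w')=-s$.

Finally, consider a point of $\Theta$ with $t$ small, and replace $(t,\xi)$ by $(t+s,\xi+es)$ for small $s\in(0,t)$. By (8) and (9), $\eta t^p-H$ decreases by at least $s/4$. The term $-\eta t^p$ decreases by at least $\eta pt^{p-1}s$. Hence $\psi$ decreases by at least $\eta pt^{p-1}s$. Both values of $\psi$ lie in $[-\eta(2t)^p,\eta(2t)^p]$, where the slope of $\omega$ is at least $(2t)^{1-p}/(\eta p)$. Therefore $u$ decreases by at least $2^{1-p}s$.

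**Example 5.2 (five objectives, semialgebraic data).** Let $V=\mathbb R\times\mathbb R^2$, with coordinates $(t,\xi)$, and $W=\mathbb R^2$.

We use a circle with a moving gap, the classical example of a continuous multifunction without a continuous selection; see [1, Chapter 1]. Put $b(s)=\min\{1,\max\{0,2s-1\}\}$ and

$$G(w)=\{\xi:|\xi|=1,\ \big|\xi-w/|w|\big|\ge b(|w|)\}.$$

For $|w|\le1/2$, including $w=0$, this means the whole circle. For $|w|\ge1/2$, the centre and the half-angle of the removed arc are Lipschitz functions of $w$. So $G$ is Lipschitz for the Hausdorff distance, with some constant $k$.

Set $G_a(w)=aG(w/a)$ for $a>0$, and $G_0(w)=\{0\}$. This multifunction is $k$-Lipschitz in $w$. It is also uniformly Lipschitz in $a\ge0$, because $|\partial_a\,b(|w|/a)|\le2/a$.

Let $\phi_0(\xi)=\max\{0,2-|\xi|^2\}^2\,\xi$. This map is $C^1$, has compact support, and is the identity on the unit circle. Since $\xi\notin G(\xi)$ on that circle, $\xi\notin G(\phi_0(\xi))$ for every $\xi$. The function $d(\xi,G(\phi_0(\xi)))$ is continuous and tends to infinity with $|\xi|$. So there is $\eta>0$ such that

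$$d\big(\xi,G(\phi_0(\xi))\big)\ge2\eta\quad\text{for all }\xi\in\mathbb R^2.\tag{10}$$

Define $\phi(t,\xi)=t^p\phi_0(\xi/t^p)$ for $t>0$, and $\phi=0$ for $t\le0$. Estimates (7) hold, so $\phi$ is locally Lipschitz and differentiable everywhere. With $t_+=\max\{t,0\}$, put

$$\Delta(t,\xi,w)=d\big(\xi,G_{t_+^p}(w)\big),\qquad \psi=\Delta-\eta\operatorname{sign}(t)|t|^p.$$

The function $\psi$ is locally Lipschitz, and $f$ and $u$ are semialgebraic.

For $t>0$, (10) gives $\psi\circ f\ge\eta t^p$. For $t\le0$, we have $\psi\circ f=|\xi|+\eta|t|^p$. So the origin is the unique global minimizer of $u\circ f$.

*Verification of $(U_2)$.* Let $q\in G_{t_+^p}(w)$ be nearest to $\xi$. Choose $q'\in G_{t_+^p}(w')$ with $|q'-q|\le k|w'-w|$. Replacing $(\xi,w)$ by $(\xi+q'-q,w')$ does not increase $\Delta$.

*Verification of $(U_1)$.* If $\Delta>0$, move $\xi$ toward $q$. Then $\psi$ decreases at unit rate, and $\omega$ has slope at least one near $0$. If $\Delta=0$, then $u=-t$. Increase $t$ by $s$ and move $\xi$ by at most $\kappa s$ so that $\Delta$ remains zero. This decreases $u$ by $s$.

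**Proof of Theorem 5.1.** The examples and Lemma 5.1 settle $(m,n)=(2,4)$ and, with semialgebraic data, $(m,n)=(3,5)$. For the other pairs, add variables to $V$ and $W$ on which $u$ and $\phi$ do not depend, and give $\phi$ zero components in the new directions of $W$. Conditions $(U_1)$ and $(U_2)$ are preserved. ◇

Thus Corollaries 6.1 and 6.2 of [2] become false if "strictly differentiable" is replaced by "locally Lipschitz and differentiable everywhere". The Michel-Penot subdifferential [9] of a differentiable Lipschitz function consists of its derivative alone. It therefore cannot replace the approximate subdifferential of $z^*\circ f$ in [2, Theorem 3.2].

## 6 The case of two sets

A convex cone $Q$ is a *Boltyanskii cone* to $\Omega\subset\mathbb R^n$ at $0$ if $Q=L(K_0)$, where $K_0\subset\mathbb R^l$ is a closed convex cone, $L$ is linear, and some continuous map from a neighborhood of $0$ in $K_0$ into $\Omega$ has the form $h\mapsto Lh+o(|h|)$. Such a cone approximates $\Omega$ in the sense of Section 3.

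Two convex cones $Q,Q'$ are *strongly transversal* if $Q-Q'=\mathbb R^n$ and $Q\cap Q'\ne\{0\}$. Bressan [4] showed that the first assertion below fails in $\mathbb R^4$ for general closed sets.

**Theorem 6.1.** *Let $S\subset\mathbb R^n$ be closed and semialgebraic, with $0\in S$. Suppose that its Clarke tangent cone $T_S$ at $0$ is strongly transversal to a Boltyanskii cone $Q$ of a set $\Omega$ at $0$. If $n\le4$, then $S\cap\Omega$ contains a nonzero point. For $n=5$ this can fail, even with $\Omega$ closed and semialgebraic.*

**Proof.** Let $n\le4$. Choose a unit vector $e\in Q\cap T_S$ and define a semialgebraic preference by

$$z'\prec z\iff d(z',S)\le d(z,S)\ \text{ and }\ \langle e,z'\rangle>\langle e,z\rangle.$$

Condition $(D_2)$ at $0$ is immediate.

Put $S_r=\{z:d(z,S)\le r\}$. If $z\in S_r$ and $q$ is a point of $S$ nearest to $z$, then $S+z-q\subset S_r$. So Fréchet normals to $S_r$ at $z$ are Fréchet normals to $S$ at $q$. Consequently, limits of normals to the sets $S_r$ at points tending to $0$ belong to $N(S,0)$. This cone is contained in the polar of $T_S$ [13, Theorem 6.28]. Near $0$, every normal $\nu$ to any $S_r$ therefore satisfies

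$$\langle\nu,e\rangle\le|\nu|/2.\tag{11}$$

In particular $\langle e,\cdot\rangle$ has no local maximum on $S_r$ near $0$. This gives $(D_1)$, and shows that near $0$

$$A_z=S_{d(z,S)}\cap\{z':\langle e,z'-z\rangle\ge0\}.$$

By (11), the intersection rule [13, Theorem 6.42] applies. Normals to $A_z$ thus have the form $\nu-\lambda e$, with $\nu$ normal to $S_{d(z,S)}$ and $\lambda\ge0$. Moreover, (11) gives $|\nu-\lambda e|^2\ge(|\nu|^2+\lambda^2)/2$. Passing to limits,

$$\tilde N(0)\subset N(S,0)-\mathbb R_+e.$$

Suppose that $\nu-\lambda e$, with $\nu\in N(S,0)$ and $\lambda\ge0$, is nonnegative on $Q$. Evaluating at $e$ gives $\lambda=0$. Then $\nu$ is nonnegative on $Q-T_S=\mathbb R^n$, so $\nu=0$. By Proposition 3.2, $\Omega$ must meet $\mathcal L(0)\subset S\setminus\{0\}$.

For $n=5$, use the notation of Example 5.2 and put

$$S=\{(t,\xi,w):t\ge0,\ \xi\in t\,G_{t^2}(w)\},$$

$$\Omega=\{(t,\xi,t^2\phi_0(\xi/t^3)):t>0,\ \xi\in\mathbb R^2\}\cup\{(0,\xi,0):\xi\in\mathbb R^2\}.$$

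Both sets are closed and semialgebraic, and (10) gives $S\cap\Omega=\{0\}$. The set $\Omega$ is the graph of a continuous map of size $O(t^2)$, so $Q=\{(t,\xi,0):t\ge0\}$ is a Boltyanskii cone to it.

On $\{0\le t\le r\}$, the Lipschitz constant of $(t,w)\mapsto t\,G_{t^2}(w)$ tends to zero with $r$. Hence $T_S\supset\{(t,0,w):t\ge0\}$. The cones $Q$ and $T_S$ are therefore strongly transversal. ◇
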